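# Cheetah Revisited: A Corrected Error Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cheetah-U*, due to Li, Tong, Xiao and Fan, tracks the random walk kernel of two evolving graphs. Its main guarantee bounds the relative error after one update. That theorem cannot be proved at full strength, because it is false. It fails by a factor of order $n$ on unweighted $n$-node graphs with uniform starting and ending probabilities, even after its signs are repaired. We prove a corrected bound for arbitrary starting and ending probabilities. The proof takes a few lines and rests on one fact: the norm of a symmetric matrix is at most the norm of any matrix similar to it. The corrected bound (1) has an optimal constant and (2) implies the sign-repaired published inequality under an explicit additional condition.

## 1 Introduction

Random walk kernels compare two graphs by counting their common walks, and are used on protein, chemical and social networks [9]. Exact evaluation is expensive, so the adjacency matrices of large graphs are replaced by low-rank approximations [7]. When the graphs change, *Cheetah-U* [8] updates these approximations instead of recomputing them. One then needs to know how far the tracked kernel is from the true one.

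Theorem 3.1 of [8] addresses this question. Its argument combines Frobenius norm estimates, a condition number estimate and a cited perturbation theorem for inverses. However, it also bounds the relative error of a bilinear form by the relative Frobenius error of the underlying matrix. This step is invalid, and the conclusion is false. **We therefore prove a corrected theorem, not the theorem as printed.**

Our approach is to scale the error by the square root of the exact system matrix. The scaled error is symmetric, so its eigenvalues control the kernel error directly. The contributions are:

1. **Error Bound and Proof.** We prove a corrected bound from elementary linear algebra, using no lemma of [8] and no perturbation theorem.
2. **Recovery of the Published Bound.** We give a sufficient condition for the sign-repaired published inequality. The condition holds for large bounded-degree graphs without isolated nodes when the starting and ending probabilities agree.
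3. **Counterexamples.** We refute the published inequality under three readings and show that our constant is optimal.

Section 2 states the problem. Section 3 proves the corrected bound, and Section 4 gives the counterexamples. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Definition

Table 1 collects the notation. Throughout, $k\in\{1,2\}$, a prime denotes transpose, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Table 1: Symbols**

| Symbols | Definition |
|---|---|
| $A_k,\ \Delta_k$ | $n\times n$ adjacency matrix and its update |
| $\lambda_k^{(i)}$ | $i$-th eigenvalue of $A_k$ |
| $\hat A_k$ | truncation of $A_k$ to its first $r$ eigenpairs, $1\le r<n$ |
| $a_k$ | $\lambda_k^{(1)}=\lVert A_k\rVert$ |
| $\tau_k$ | $\max_{i>r}\lvert\lambda_k^{(i)}\rvert=\lVert A_k-\hat A_k\rVert$ |
| $\delta$ | $\max(\lVert\Delta_1\rVert_F,\lVert\Delta_2\rVert_F)$ |
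| $c$ | decay factor, $c>0$ |
| $\rho$ | $c(a_1+\delta)(a_2+\delta)$ |
| $p,\ q$ | starting and ending probabilities $p_1\otimes p_2,\ q_1\otimes q_2$ |

Both $A_k$ and $A_k+\Delta_k$ are symmetric and nonnegative, with zero diagonal. Eigenvalues may be sorted by decreasing value or decreasing modulus, with the Perron eigenvalue first. Our results hold for either order. We assume $\rho<1$, which is implicit in [8]. Put

$$M=I-c(A_1+\Delta_1)\otimes(A_2+\Delta_2),\qquad \hat M=I-c(\hat A_1+\Delta_1)\otimes(\hat A_2+\Delta_2).$$

The matrices $A_k+\Delta_k$ and $\hat A_k+\Delta_k$ have norm at most $a_k+\delta$, so

$$M\succeq(1-\rho)I,\qquad \hat M\succeq(1-\rho)I. \tag{2.1}$$

The exact kernel is $K=q'M^{-1}p$. Let $\hat K$ be the output of *Cheetah-U*. When $K>0$, let $\mathrm{RelErr}=|K-\hat K|/K$.

**Problem 1. Kernel Error Estimation**

**Given:** *the spectra of $A_1,A_2$, the rank $r$, the decay factor $c$ and the update size $\delta$;*

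**Bound:** *the error of $\hat K$ after one update.*

The answer asserted in [8, Theorem 3.1] is

$$\mathrm{RelErr}\le\frac{f}{(1-\rho)g-f}, \tag{2.2}$$

where $g=\sqrt{c^2(a_1-\delta)^2(a_2-\delta)^2+n^2}$ and

$$f=c\sum_{\max(i,j)>r}\big|\lambda_1^{(i)}\lambda_2^{(j)}\big|+c\delta\sum_{i>r}\big(|\lambda_1^{(i)}|+|\lambda_2^{(i)}|\big).$$

We have made two repairs in stating it. We read the undefined $g(c,\eta)$ of [8] as $g(c,\delta)$. We have also inserted the absolute values in $f$, without which the right side can be negative.

Our bound uses the largest terms of $f$ in place of the sums:

$$h=c\max(\tau_1a_2,\ a_1\tau_2)+c\delta(\tau_1+\tau_2)\ \le\ f.$$

## 3 A Corrected Bound for *Cheetah-U*

We first recall the algorithm and then analyze its error.

### 3.1 The Algorithm

The following is Algorithms 1 and 2 of [8] in our notation.

**Algorithm 1** *Cheetah-U, one update*

**Input:** the retained eigenpairs $\hat A_k=W_kD_kW_k'$, the updates $\Delta_k$, and $c,p,q$

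**Output:** $\hat K$

1. Compute an eigendecomposition $\Delta_k=X_kY_kX_k'$.
2. Factor $[W_k,X_k]=Q_kR_k$, where $Q_k$ has orthonormal columns.
3. Compute an eigendecomposition $R_k\,\mathrm{diag}(D_k,Y_k)R_k'=V_k\Lambda_kV_k'$ and set $U_k=Q_kV_k$.
4. With $U=U_1\otimes U_2$ and $\Lambda=\Lambda_1\otimes\Lambda_2$, return $\hat K=q'p+c\,q'U\Lambda(I-c\Lambda)^{-1}U'p$.

The diagonal factor in line 4 is written $(\Lambda^{-1}-cI)^{-1}$ in [8]. The form above also allows zero eigenvalues.

### 3.2 Proofs and Analysis

We begin by identifying the output.

**Lemma 3.1.** *(Output of Cheetah-U)* $\hat K=q'\hat M^{-1}p$.

*Proof.* By lines 1–3, $U_k'U_k=I$ and $U_k\Lambda_kU_k'=\hat A_k+\Delta_k$. Hence $\hat M=I-cU\Lambda U'$. Its inverse is $I+cU\Lambda(I-c\Lambda)^{-1}U'$, since both multiply the $i$-th column of $U$ by $(1-c\Lambda_{ii})^{-1}$ and fix the orthogonal complement of the columns. ∎

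The main result follows.

**Theorem 3.1.** *(Corrected Error Bound)* *If $\rho<1$, then*

$$|K-\hat K|\le\frac{h}{1-\rho}\sqrt{(p'M^{-1}p)(q'M^{-1}q)}. \tag{3.1}$$

*Thus, if $K>0$ and $\gamma=K/\sqrt{(p'M^{-1}p)(q'M^{-1}q)}$, then*

$$\mathrm{RelErr}\le\frac{h}{(1-\rho)\gamma}. \tag{3.2}$$

*When $p=q$, for example for uniform probabilities, $\gamma=1$ and $\mathrm{RelErr}\le h/(1-\rho)$.*

*Proof.* Expanding the products gives

$$\hat M-M=c(A_1\otimes A_2-\hat A_1\otimes\hat A_2)+c(A_1-\hat A_1)\otimes\Delta_2+c\,\Delta_1\otimes(A_2-\hat A_2). \tag{3.3}$$

In the product eigenbasis, the first term is diagonal, with entry $c\lambda_1^{(i)}\lambda_2^{(j)}$ if $\max(i,j)>r$ and $0$ otherwise. The other two terms have norms at most $c\delta\tau_1$ and $c\delta\tau_2$. So $\|M-\hat M\|\le h$.

The matrix $S=M^{1/2}(\hat M^{-1}-M^{-1})M^{1/2}$ is symmetric, so its norm equals its spectral radius. It is similar to $M^{-1/2}SM^{1/2}=\hat M^{-1}(M-\hat M)$. By (2.1), $\|S\|\le h/(1-\rho)$. Therefore

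$$|K-\hat K|=\big|(M^{-1/2}q)'S(M^{-1/2}p)\big|\le\frac{h}{1-\rho}\,\|M^{-1/2}q\|\,\|M^{-1/2}p\|.\qquad∎$$

The proof needs only $\|\Delta_k\|\le\delta$, so the update may be measured in the smaller spectral norm. If no eigenpair is dropped after initialization, Lemma 3.1 iterates. The theorem then applies at every time step, with $\Delta_k$ the cumulative update, as long as $\rho<1$.

Next we give a range in which the published inequality is valid.

**Corollary 3.1.** *(Recovery of the Published Bound)* *Suppose that $K>0$ and the denominator in (2.2) is positive. Then (2.2) holds whenever $gh\le\gamma f$. This condition is met if $p=q$, the initial graphs are unweighted with no isolated nodes, and*

$$n\ge\max\{2ra^2,\ 8a^3(a+2\delta)\},\qquad a=\max(a_1,a_2).$$

*Proof.* If $gh\le\gamma f$, then (3.2) gives $\mathrm{RelErr}\le f/((1-\rho)g)$, which implies (2.2).

In the special case, $\sum_i(\lambda_k^{(i)})^2$ is the sum of the degrees and is at least $n$. Hence

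$$a\sum_{i>r}|\lambda_k^{(i)}|\ge n-ra^2\ge n/2.$$

The terms of $f$ with both $i,j>r$ now give $f\ge cn^2/(4a^2)$. Also $g\le\sqrt{\rho^2+n^2}\le2n$ and $h\le ca(a+2\delta)$. The assumption on $n$ yields $gh\le f$, and $\gamma=1$. ∎

Since $a$ is at most the maximum degree, the size condition holds for all large $n$ when the degrees, $r$ and $\delta$ are bounded.

Finally, the factor $1/g\approx1/n$ of (2.2) does survive for the whole inverse matrix, at the price of a second factor $1-\rho$.

**Proposition 3.1.** *(Normwise Error Bound)* *If $\rho<1$, then*

$$\frac{\|M^{-1}-\hat M^{-1}\|_F}{\|M^{-1}\|_F}\le\frac{f}{(1-\rho)^2\,n}. \tag{3.4}$$

*Proof.* The Frobenius norm is multiplicative on Kronecker products. For a symmetric matrix it is at most the sum of the moduli of the eigenvalues. So (3.3) gives $\|\hat M-M\|_F\le f$. By (2.1), the matrix $M^{-1}-\hat M^{-1}=M^{-1}(\hat M-M)\hat M^{-1}$ has Frobenius norm at most $f/(1-\rho)^2$. The Neumann series shows that $M^{-1}$ is entrywise at least the $n^2\times n^2$ identity, so $\|M^{-1}\|_F\ge n$. ∎

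## 4 Counterexamples and Sharpness

This section shows why the statement had to change. In every example $A_1=A_2=A$, $\Delta_1=\Delta_2=\Delta$ and $r=1$, and we write $a=a_1=a_2$.

### 4.1 The Kernel Error

**Proposition 4.1.** *(Failure for Uniform Probabilities)* *For every $n=4s$ with $s\ge26$, there is an unweighted instance with uniform $p=q$ and $\rho\le1/2$ such that*

$$0<\frac{f}{(1-\rho)g-f}\le\frac{9}{2n-9}<\frac3{64}\le\mathrm{RelErr}.$$

*Proof.* Take the disjoint union of a clique on $2s$ nodes and a complete bipartite graph with $s$ nodes on each side. Set $c=1/n^2$. The nonzero eigenvalues are $a=2s-1$, $s$, $-s$, and $-1$ with multiplicity $2s-1$.

Choose $u_1,u_2$ on one side of the bipartite component and $v_1,v_2$ on the other. The update deletes the edges $u_1v_1,u_2v_2$ and adds $u_1u_2,v_1v_2$. It preserves all degrees, and $\delta=\sqrt8<3$.

*The true error.* Let $x$ and $y$ be the indicator vectors of the clique and the bipartite component, scaled to unit length. Then $\hat A=axx'$ and $\Delta x=\Delta y=0$. So $x,y$ are eigenvectors of $A+\Delta$ with eigenvalues $a,s$, and of $\hat A+\Delta$ with eigenvalues $a,0$. Since $p=q=(x+y)\otimes(x+y)/(2n)$,

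$$4n^2K=\frac1{1-ca^2}+\frac2{1-cas}+\frac1{1-cs^2},\qquad 4n^2\hat K=\frac1{1-ca^2}+3.$$

From $ca^2\le1/4$ we get $4n^2K\le16/3$. Also $4n^2(K-\hat K)\ge2cas+cs^2\ge4cs^2=1/4$. Thus $\mathrm{RelErr}\ge3/64$.

*The claimed bound.* The moduli of the eigenvalues sum to $6s-2$, so

$$0<f=c\big[(6s-2)^2-(2s-1)^2+2\delta(4s-1)\big]=c(4s-1)(8s-3+2\delta)\le36cs^2=\tfrac94.$$

Moreover $\rho\le(2s+2)^2/(16s^2)\le1/2$ and $g\ge n$. The right side of (2.2) is therefore positive and at most $9/(2n-9)$. This is less than $3/64$ for $n\ge104$. ∎

The example has three further consequences.

- **The literal statement fails too.** Without absolute values, $\operatorname{tr}A=0$ gives $f=-ca^2-2c\delta a<0$, so the right side of (2.2) is negative.
- **No growing factor can replace $g$.** Here $f\le9/4$, $\rho\le1/2$ and $\mathrm{RelErr}\ge3/64$. So (2.2) remains false with any quantity that tends to infinity with $n$ in place of $g$.
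- **The faulty step can be located.** By (3.4), the relative Frobenius error is at most $9/n$. For large $n$ this is below the kernel error, contrary to the first inequality of [8, (3.9)].

**Proposition 4.2.** *(Sharpness)* *The right side of (3.2) cannot be multiplied by an absolute constant less than $1$, even when $p=q$. For general $p,q$, the factor $\gamma$ cannot be replaced by a positive quantity depending only on the graphs.*

*Proof.* Take the graph of Proposition 4.1 with $\Delta=0$ and small $c$. Let $p_1=q_1$ be proportional to $y$, and $p_2=q_2$ proportional to $x$. Then $\hat K/K=1-cas$, so $\mathrm{RelErr}=cas=h$. The ratio of the two sides of (3.2) is $1-\rho$, which tends to $1$ as $c\to0$.

For the second claim, take any connected graph with nodes $u,v$ at distance two. Let $\Delta=0$, and let $p_k,q_k$ be the point masses at $u,v$. As $c\to0$,

$$K=\sum_{\ell\ge0}c^\ell\big(A^\ell(u,v)\big)^2=\Theta(c^2),\qquad \hat K=c\,\hat A(u,v)^2+O(c^2).$$

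The Perron vector is positive, so $\hat A(u,v)>0$. Hence $\mathrm{RelErr}=\Theta(1/c)$, whereas $h/(1-\rho)\to0$. ∎

In the last example $h=\Theta(c)$ and $\gamma=\Theta(c^2)$, so (3.2) has the correct order.

### 4.2 The Normwise Error

One might try to save (2.2) by reading its left side as a relative Frobenius error. This also fails once edge weights may change, as they may in [8].

**Proposition 4.3.** *(Failure of the Normwise Reading)* *There is an instance in which the right side of (2.2) is positive and smaller than the left side of (3.4).*

*Proof.* Take disjoint cliques on $s+1$ and $s$ nodes, and add isolated nodes up to a total of $n$. The update raises every edge weight in the smaller clique from $1$ to $10$. Set $c=0.0099/s^2$. Then $a=s$, $\delta\le9s$ and $\rho\le0.99$. The moduli of the eigenvalues sum to less than $4s$. So $f\le c(15s^2+54s^2)$, and $f/(1-\rho)<69$.

Let $y$ be the indicator vector of the smaller clique. Then $y\otimes y$ is an eigenvector of $M^{-1}-\hat M^{-1}$ with eigenvalue

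$$\frac1{1-100c(s-1)^2}-\frac1{1-81c(s-1)^2}.$$

As $s\to\infty$, this tends to $100-1/0.1981>94$. Fix $s$ for which it exceeds $90$, and let $n\to\infty$.

Adding isolated nodes only enlarges an identity block of $M$ and leaves $f$ and $\rho$ unchanged. So $\|M^{-1}\|_F/n\to1$ and $g/n\to1$. For large $n$, the left side of (3.4) exceeds $89/n$, while the right side of (2.2) lies between $0$ and $69/n$. ∎

## 5 Related Work

We discuss (a) graph kernels, (b) spectral tracking and (c) matrix perturbation.

**Graph Kernel.** Vishwanathan et al. [9] give a general treatment of random walk kernels. The low-rank formula in line 4 of Algorithm 1 is due to Kang, Tong and Sun [7], who treat static graphs. The closest work is that of Li et al. [8]. The algorithm, the content of Lemma 3.1, the splitting (3.3) and its Frobenius estimate are theirs, up to the absolute values. We know of no other proof, and no earlier correction, of their error bound.

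**Spectral Tracking.** Updating a thin factorization by a QR step and a small dense decomposition appears in Zha and Simon [10] and Brand [2]. Eini et al. [5] survey eigenpair tracking on graphs and develop projection methods for it.

**Matrix Perturbation.** Scaling a perturbation by the square root of a positive definite matrix is a standard idea in relative perturbation theory. See Demmel and Veselić [3] and the surveys [4, 6] for that theory. We claim no novelty for the idea, only for its use here and for the counterexamples. Bonchi et al. [1] also treat walk sums as bilinear forms of a positive definite inverse, and estimate them by quadrature.

## 6 Conclusion

The error bound published for *Cheetah-U* is false in general, and a corrected bound has a short proof.

1. **Error Bound and Proof.** One similarity transformation gives $\mathrm{RelErr}\le h/((1-\rho)\gamma)$, where $\gamma=1$ if $p=q$.
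2. **Recovery of the Published Bound.** The sign-repaired inequality holds when its denominator is positive and $gh\le\gamma f$.
3. **Counterexamples.** The literal, sign-repaired and normwise readings all fail in general, and the constant in the corrected bound is optimal.

Like the analysis in [8], ours concerns updates that are incorporated exactly. Truncating the updates, or truncating again after each step, introduces additional error that we have not analyzed.
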